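# Agnostic Monoculture Robust Learning from a Single Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen, Kleinberg and Reingold (2026) asked whether one dataset can yield $k$ accurate hypotheses that fail together as rarely as hypotheses trained on $k$ independent datasets. We answer this question for expected monoculture error in agnostic PAC learning, allowing randomized hypotheses. For every class of VC dimension $d$ and every $k\le 1/(\epsilon\log^2(1/\epsilon))$, a constant multiple of the data needed for one hypothesis matches, up to $\epsilon$, any proper learner run on $k$ independent datasets of any size. For every $k$, a multiplier of $O(\log k)$ matches even a planner who knows the distribution and chooses the best $k$ accurate hypotheses in the class. The sample complexity of coming within $\gamma$ of this planner is
$$
\Theta\!\left(\frac{d+\log(1/\delta)}{\epsilon^2}+\frac{d\log k}{\gamma\,(\epsilon+\gamma/k)}\right)
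$$
whenever $\delta\le\gamma$ and $k\epsilon+\gamma$ is below an absolute constant. Proper learners need a multiplier of $\Theta(k\log k)$. Our algorithm minimizes a convex objective with polynomially many calls to an ERM oracle.

## 1 Introduction

An applicant who approaches $k$ lenders benefits from the extra chances only if the lenders make different mistakes. There are often many nearly optimal models with different mistakes, but lenders who train on the same records may all select the same one. This is a form of *algorithmic monoculture* (Kleinberg and Raghavan, 2021).

Cohen, Kleinberg and Reingold (2026), henceforth CKR, measure it by the *conjunctive error*, the event that all $k$ hypotheses misclassify an individual. Their baseline gives each agent its own dataset, which multiplies the sample size by $k$. Their alternative reruns a $\rho$-pointwise replicable learner on one dataset, with a multiplier of at least roughly $1/\rho^2$. They conclude that the baseline is usually the cheaper option. They leave open the agnostic case and the design of training objectives that penalize shared errors.

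The obvious approaches do not remove the factor $k$. Splitting one dataset into $k$ parts inflates each agent's excess loss by $\sqrt k$. Optimizing over $k$-tuples inflates the VC dimension by $k\log k$. Copying one model and letting each agent flip a random $\epsilon$ fraction of its answers removes at most a $k\epsilon$ fraction of the shared errors.

### Contributions

Below, the *multiplier* is the ratio of the sample size to $(d+\log(1/\delta))/\epsilon^2$, when the slack in both accuracy and monoculture error is of order $\epsilon$.

**1. One dataset matches $k$ independent datasets.** The multiplier is $O(1)$ for $k\le 1/(\epsilon\log^2(1/\epsilon))$, and $O(\log k)$ for every $k$. The second bound holds even if the agents cannot coordinate at prediction time (Theorem 4.4).

**2. The optimal sample complexity.** Against the best $k$ accurate hypotheses in the class, we give upper and lower bounds that match in all of $d,k,\epsilon,\gamma,\delta$ (Theorems 3.1 and 4.4). The worst-case multiplier is $\Theta(\log k)$. For $k$ of order $1/\epsilon$, the logarithm is necessary even against the baseline of CKR.

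**3. An exponential price for properness.** If the outputs must belong to the class, the worst-case multiplier against the best $k$ hypotheses becomes $\Theta(k\log k)$.

**4. A monoculture-aware objective.** The upper bounds in items 1 and 2 come from one oracle-efficient algorithm. It minimizes a convex objective on random half-samples, averages the solutions, and moves each prediction slightly toward $1/2$.

Proofs not given in the main text are in Appendix A.

### 1.1 Related Work

CKR is the closest work. Its result on expected monoculture error treats two ERMs in the realizable case, using a lemma of Aden-Ali et al. (2024). Rawal and Zhivotovskiy (2026) strengthen that lemma to higher moments. Bommasani et al. (2022) study shared data empirically as a cause of joint failure, and Creel and Hellman (2022) propose randomization as a remedy.

Training several predictors so that at least one succeeds is called multiple choice learning (Guzmán-Rivera et al., 2012). The general bound for learning such portfolios scales as $\tilde O(dk)$ (Dinitz et al., 2022).

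Our analysis builds on Mathiasen et al. (2026), who compare a learner's behavior when a point is inside and outside a random half-sample. It also builds on the binomial bagging of Hanneke and Shaeiri (2026), who subtract a small level from the averaged loss. These comparisons control absolute differences of probabilities. Conjunctive error has slope $k$, so applying them directly loses a factor $k$. We prove a relative comparison, Lemma 4.2, which loses only $\log k$.

That a small concession can buy a faster rate is familiar from classification with abstention (Bousquet and Zhivotovskiy, 2021). Our rounding is systematic sampling (Madow, 1949). The random class in our lower bound follows an idea of Eisenstat and Angluin (2007).

## 2 Model

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension at most $d\ge1$, and let $\mathcal D$ be any distribution on $\mathcal X\times\{0,1\}$. Throughout, $k\ge2$, $0<\epsilon\le1/2$ and $0<\delta\le\gamma\le1/2$. We write $C,c$ for positive universal constants and $a_+=\max(a,0)$. We make the usual measurability assumptions.

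**Ensembles.** An *ensemble* is a tuple $\mathbf g=(g_1,\dots,g_k)$ of randomized hypotheses $g_i(x,\xi)\in\{0,1\}$. The *ticket* $\xi$ is drawn afresh for each individual, independently of $(x,y)\sim\mathcal D$. The loss and the *monoculture error* are
$$
L(g_i)=\Pr[g_i(x,\xi)\ne y],\qquad J(\mathbf g)=\Pr[g_i(x,\xi)\ne y\text{ for all }i].
$$
The ensemble is *proper* if $g_i(\cdot,\xi)\in\mathcal H$ for all $i$ and $\xi$. Let $L^*=\inf_{h\in\mathcal H}L(h)$, and let $L_S$ denote empirical loss.

**Definition 2.1 (Benchmarks).** For $\beta\in(0,1]$, let $\mathrm{OPT}_k(\beta)$ be the infimum of $J$ over proper ensembles whose members have loss at most $L^*+\beta$. Let $\mathrm{IND}_k(\beta)$ be the same infimum restricted to ensembles whose members are i.i.d. draws from a distribution on $\mathcal H$.

Both benchmarks may use full knowledge of $\mathcal D$, and $\mathrm{OPT}_k\le\mathrm{IND}_k$. Take any proper base learner with expected excess loss at most $\beta$, and run it on $k$ independent datasets of any common size. Its expected monoculture error is at least $\mathrm{IND}_k(\beta)$. If the agents use different such learners, it is at least $\mathrm{OPT}_k(\beta)$.

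**Definition 2.2 (Competitive learner).** An algorithm that maps a sample to an ensemble $\mathbf g$ is *$(\epsilon,\delta)$-accurate* if, for every $\mathcal D$,
$$
\Pr\big[L(g_i)\le L^*+\epsilon\text{ for all }i\big]\ge1-\delta .
$$
It is *$(\gamma,\epsilon,\delta)$-competitive with $\mathrm{OPT}$* if also $\mathbb E J(\mathbf g)\le\mathrm{OPT}_k(\epsilon/2)+\gamma$ for every $\mathcal D$. Competitiveness with $\mathrm{IND}$ is defined in the same way.

**Goal.** We seek the smallest sample size at which competitive learning is possible. We use three standard facts.

- **(F1)** For $S\sim\mathcal D^n$, the deviation $\sup_{h\in\mathcal H}|L_S(h)-L(h)|$ has expectation at most $C\sqrt{d/n}$. It is at most $C\sqrt{(d+\log(1/\delta))/n}$ with probability $1-\delta$. For $\epsilon,\delta\le2^{-10}$, agnostically learning a class of VC dimension $d$ requires $\Omega((d+\log(1/\delta))/\epsilon^2)$ examples (see Shalev-Shwartz and Ben-David, 2014).
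- **(F2)** For every probability measure $\mu$ and $r\in(0,1]$, a class of VC dimension at most $d$ contains an $r$-cover in $L_1(\mu)$ of log-cardinality at most $Cd\log(2/r)$ (Haussler, 1995).
- **(F3)** The $k$-fold intersections of such a class have VC dimension $O(dk\log k)$ (Blumer et al., 1989).

## 3 Sample Complexity Lower Bound

We first ask:

**How much more data do $k$ complementary hypotheses require than one accurate hypothesis?**

**Theorem 3.1.** Let $d\ge6$. Each of the following holds for some finite class of VC dimension at most $d$.

(a) If $k\epsilon+\gamma\le2^{-11}$, every learner that is $(\gamma,\epsilon,\delta)$-competitive with $\mathrm{OPT}$ has sample size
$$
\Omega\!\left(\frac{d+\log(1/\delta)}{\epsilon^2}+\frac{d\log k}{\gamma(\epsilon+\gamma/k)}\right).
$$

(b) If $\epsilon,\gamma\le2^{-11}$, every such learner that returns proper ensembles has sample size
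$$
\Omega\!\left(\frac{d+\log(1/\delta)}{\epsilon^2}+\frac{dk\log k}{\gamma^2}\right).
$$

(c) Let $k\ge4$ and $\gamma=\epsilon=2^{-11}/(k+1)$. There is a proper base learner $A$ that uses $O(d/\epsilon^2)$ examples and always has expected excess loss at most $\epsilon/2$, with the following property. Any $(\epsilon,\delta)$-accurate learner whose expected monoculture error always exceeds that of $k$ independent runs of $A$ by at most $\epsilon$ has sample size $\Omega(d\log k/\epsilon^2)$.

In the construction, a hidden half of the population is somewhat more likely to be qualified. Every hypothesis accepts a $1/(64k)$ fraction of the population. For every choice of the hidden half, the class contains many disjoint hypotheses inside it. Although the class has VC dimension at most $d$, the hidden half carries $\Theta(dk\log k)$ independent bits. Accuracy limits how many individuals the agents can accept in total, so a competitive learner must obtain a constant fraction of this information.

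A restriction on $k\epsilon$ is necessary in (a). For $k\ge16/\epsilon$, the lottery version of our algorithm has monoculture error zero.

## 4 Monoculture Robustness via Bagging

A *mixture* is a function $p(x)=\Pr_{h\sim\mu}[h(x)=1]$, where $\mu$ is a distribution on $\mathcal H$. For any $p:\mathcal X\to[0,1]$, the success probability at $z=(x,y)$ is $s_p(z)=1-|p(x)-y|$. We put $L(p)=1-\mathbb E s_p(z)$, and define $L_S(p)$ likewise. These quantities are affine in $p$.

There are two natural ways to turn $p$ into an ensemble. With *private coins*, each agent independently predicts $1$ with probability $p(x)$. With a *lottery*, $\xi$ is uniform on $[0,1)$, and agent $i$ predicts $1$ when $(\xi+i/k)\bmod1<p(x)$. Define the convex, nonincreasing, $k$-Lipschitz functions
$$
\psi_{\rm lot}(s)=(1-ks)_+,\qquad \psi_{\rm ind}(s)=(1-s)_+^k\qquad(s\ge0).
$$

**Lemma 4.1.** Under either rule, every agent has loss $L(p)$. The probability that all agents err at $z$ is $\psi_{\rm ind}(s_p(z))$ with private coins, and $\psi_{\rm lot}(s_p(z))$ with a lottery. Moreover, taking infima over mixtures with $L(p)\le L^*+\beta$,
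$$
\inf_p\mathbb E\,\psi_{\rm lot}(s_p(z))\le\mathrm{OPT}_k(\beta),\qquad
\inf_p\mathbb E\,\psi_{\rm ind}(s_p(z))=\mathrm{IND}_k(\beta).
$$

**The algorithm.** Fix a training loss $\psi\in\{\psi_{\rm lot},\psi_{\rm ind}\}$, and set $\beta=\epsilon/2$ and $\tau=\epsilon/16$. Let $\pi:[0,1]\to[0,1]$ move its argument a distance $\tau$ toward $1/2$, stopping if it reaches $1/2$.

1. Split the data into $S_0$, of size $\lceil C(d+\log(1/\delta))/\epsilon^2\rceil$, and $S$, of size $n$. Put $b=\min_{h\in\mathcal H}L_{S_0}(h)+\beta+2\tau$.
2. For a sequence $T$ of at most $n+1$ examples, let $p_T$ be a mixture, chosen by a fixed deterministic rule, that minimizes
$$
F_T(p)=\frac2{n+1}\sum_{z\in T}\psi(s_p(z))+\frac3\tau\big(L_{S_0}(p)-b\big)_+
$$
to within $\gamma/8$.
3. Draw $B=\lceil(8k/\gamma)^2\rceil$ independent half-samples $T$ of $S$, each retaining every example independently with probability $1/2$. Let $\hat p$ be the average of the corresponding $p_T$.
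4. Deploy $\pi\circ\hat p$, with a lottery or with private coins.

### 4.1 The Half-Sample Argument

The analysis compares an individual's success probability when absent from the half-sample with the same probability when present.

1. **Present individuals are protected.** The objective makes their conjunctive error competitive with the benchmark.
2. **Absence has a small relative effect.** For a typical individual, a small success probability changes by much less than a bound on absolute differences would suggest (Lemma 4.2).
3. **The shift compensates for absence.** Conjunctive error is steep only where the success probability is small. There, the shift $\pi$ covers almost all of the change (Lemma 4.3).

We measure relative change by
$$
\chi_\theta(s,s')=\frac{(s'-s)^2}{s+s'+\theta}.
$$

**Lemma 4.2 (Relative stability).** Let $V\subseteq\{0,1\}^N$ have VC dimension at most $d$. Let $w$ be uniform on $\{0,1\}^N$, and let $v\in V$ be a random vector with arbitrary dependence on $w$. Put $s_i=\mathbb E[v_i\mid w_i=0]$ and $s_i'=\mathbb E[v_i\mid w_i=1]$. For every $\theta\in(0,1]$,
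$$
\sum_{i=1}^N\chi_\theta(s_i,s_i')\le Cd\log(2/\theta).
$$

**Lemma 4.3 (Effect of the shift).** Let $s,s'\in[0,1]$ and $e=\big(\phi(\pi(s))-\psi(s')\big)_+$.

(a) If $\phi=\psi=\psi_{\rm lot}$, then $e(\tau+e/k)\le4\chi_{1/k}(s,s')$.

(b) If $\phi=\psi_{\rm lot}$ and $\psi=\psi_{\rm ind}$, then $e\le\sqrt{k/\tau}\;\chi_{\sqrt{\tau/k}}(s,s')$.

(c) If $\phi=\psi=\psi_{\rm ind}$, then $e\le2\tau+4\chi_{1/k}(s,s')/\tau$.

These lemmas give the main result.

**Theorem 4.4.** For every class of VC dimension at most $d$, the algorithm has the following guarantees.

(a) With $\psi=\psi_{\rm lot}$ and a lottery, it is $(\gamma,\epsilon,\delta)$-competitive with $\mathrm{OPT}$ at sample size
$$
O\!\left(\frac{d+\log(1/\delta)}{\epsilon^2}+\frac{d\log k}{\gamma(\epsilon+\gamma/k)}\right).
$$

(b) With $\psi=\psi_{\rm ind}$ and a lottery, it is $(\gamma,\epsilon,\delta)$-competitive with $\mathrm{IND}$ at sample size
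$$
O\!\left(\frac{d+\log(1/\delta)}{\epsilon^2}+\frac{d\sqrt{k\epsilon}\,\log(1/\epsilon)}{\gamma\epsilon}\right).
$$
In particular, $O((d+\log(1/\delta))/\epsilon^2)$ examples suffice when $\gamma=\epsilon$ and $k\le1/(\epsilon\log^2(1/\epsilon))$.

(c) With $\psi=\psi_{\rm ind}$, private coins and $\gamma=\epsilon$, it is $(\epsilon,\epsilon,\delta)$-competitive with $\mathrm{IND}$ at sample size $O((d\log k+\log(1/\delta))/\epsilon^2)$.

Given a weighted ERM oracle for $\mathcal H$, it runs in time polynomial in $d,k,1/\epsilon,1/\gamma$ and $\log(1/\delta)$.

*Proof.* By (F1), with probability at least $1-\delta/4$, every mixture satisfies $|L_{S_0}(p)-L(p)|\le\tau$. Fix such an $S_0$. The remaining choices of $S_0$ contribute at most $\delta/4\le\gamma/4$ to $\mathbb EJ$.

*Accuracy.* An ERM for $S_0$ has $F_T\le2$. Hence $F_T(p_T)\le3$, and so $L_{S_0}(p_T)\le b+\tau$. Since $b\le L^*+\beta+3\tau$, every $p_T$ has loss at most $L^*+\beta+5\tau$. Averaging preserves this bound, and the shift adds at most $\tau$. Every agent therefore has loss at most $L^*+\beta+\epsilon/2$.

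*Passing to the exact average.* Let $\phi=\psi_{\rm lot}$ for a lottery and $\phi=\psi_{\rm ind}$ for private coins. Since $\pi(1-s)=1-\pi(s)$, the probability that all agents err at $z$ is $\phi(\pi(s_{\hat p}(z)))$. Let $\bar p_S$ be the average of $p_T$ over all $2^n$ subsequences of $S$. For each $x$,
$$
\mathbb E|\hat p(x)-\bar p_S(x)|\le B^{-1/2}.
$$
The map $\phi\circ\pi$ is $k$-Lipschitz, so replacing $\hat p$ by $\bar p_S$ changes $\mathbb EJ$ by at most $\gamma/8$.

*Leaving one out.* Draw $Z=(z_1,\dots,z_N)\sim\mathcal D^N$ with $N=n+1$. Conditional on $Z$, draw $w$ uniformly from $\{0,1\}^N$, and let $Z_w$ be the subsequence it selects. Draw $h$ from the mixture $p_{Z_w}$, and put $v_i=\mathbf 1[h(x_i)=y_i]$. The possible vectors $v$ form a class of VC dimension at most $d$. Define $s_i,s_i'$ as in Lemma 4.2, conditionally on $Z$.

Let $Z^{-i}$ be $Z$ without $z_i$. Then $s_i$ is the success probability of $\bar p_{Z^{-i}}$ at $z_i$. The pair $(Z^{-i},z_i)$ is distributed as $(S,z)$. Writing $e_i=(\phi(\pi(s_i))-\psi(s_i'))_+$ and $\bar e=\frac1N\sum_ie_i$, we get
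$$
\mathbb E\,\phi(\pi(s_{\bar p_S}(z)))
=\mathbb E\frac1N\sum_i\phi(\pi(s_i))
\le\mathbb E\frac1N\sum_i\psi(s_i')+\mathbb E\bar e. \tag{1}
$$

*The first term.* Fix a mixture $p^*$ with $L(p^*)\le L^*+\beta$. Then $L_{S_0}(p^*)\le b$, so $p^*$ pays no penalty. Jensen's inequality, applied conditionally on $w_i=1$, gives
$$
\begin{aligned}
\frac1N\sum_i\psi(s_i')
&\le\mathbb E_w\frac2N\sum_iw_i\,\psi(s_{p_{Z_w}}(z_i))
\le\mathbb E_wF_{Z_w}(p_{Z_w})\\
&\le\mathbb E_wF_{Z_w}(p^*)+\frac\gamma8
=\frac1N\sum_i\psi(s_{p^*}(z_i))+\frac\gamma8 .
\end{aligned}
$$
Take the expectation over $Z$ and then the infimum over $p^*$. By Lemma 4.1, the first term on the right of (1) exceeds the relevant benchmark by at most $\gamma/8$.

*The second term.* The losses so far total $\gamma/2$, so it remains to ensure $\bar e\le\gamma/2$. We apply Lemmas 4.2 and 4.3 for each fixed $Z$.

In case (a), convexity of $e\mapsto e(\tau+e/k)$ gives
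$$
\bar e(\tau+\bar e/k)\le\frac{Cd\log k}{N}.
$$
In case (b), if $k\tau\ge1$ then $\psi_{\rm lot}\circ\pi=0$ and $\bar e=0$. Otherwise $\sqrt{\tau/k}\ge\tau$, and
$$
\bar e\le\frac{Cd\sqrt{k/\tau}\,\log(2/\tau)}N .
$$
In case (c),
$$
\bar e\le\frac\epsilon8+\frac{Cd\log k}{\tau N}.
$$
In each case the stated sample size gives $\bar e\le\gamma/2$. Appendix A.3 implements step 2 in polynomial time. ∎

**Remark 4.5 (Other accuracy levels).** The proof allows any $\beta\in(0,1]$. It gives loss at most $L^*+\beta+\epsilon/2$ and monoculture error within $\gamma$ of the benchmark at level $\beta$. Every point of the trade-off between accuracy and monoculture can thus be learned at the same cost.

**Remark 4.6 (Deterministic hypotheses).** Suppose $\mathcal X$ is countable and no point has mass above $\epsilon^2/\log(k/\delta)$. Draw an independent ticket for each $x$ once, at training time. The hypotheses are then deterministic, and $\mathbb EJ$ is unchanged. By Hoeffding's inequality and a union bound, with probability $1-\delta$ no agent's loss increases by more than $\epsilon$.

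**Remark 4.7 (Theorem 3.1(b) is tight).** Minimize the empirical value of $J$ on $S$ over proper ensembles whose members satisfy $L_{S_0}\le b$. On the event for $S_0$ used above, all these ensembles are accurate and every benchmark ensemble is among them. By (F1) and (F3), $n=O(dk\log k/\gamma^2)$ makes the expected uniform deviation of $J$ at most $\gamma/4$. This proper learner is therefore competitive with $\mathrm{OPT}$.

## 5 Discussion

In agnostic learning, the reduction in expected monoculture error that independent datasets provide can be obtained from one shared dataset at almost no extra cost. The algorithm uses a small loss in accuracy to absorb the statistical error of choosing $k$ complementary hypotheses. The lower bound for proper learners shows that leaving the class is essential for matching the best ensemble at this cost.

Our guarantees are additive and averaged over individuals. They do not protect every fixed individual, and so they are consistent with the lower bound of CKR for a point missing from the sample.

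**Future Work.** Against $\mathrm{IND}$, we determine the multiplier for $k\le1/(\epsilon\log^2(1/\epsilon))$ and at $k$ of order $1/\epsilon$. Its exact order between these values remains open. It would also be useful to find bounds that improve as $L^*\to0$, and to treat larger label spaces.

## A Omitted Proofs

### A.1 Omitted Proofs from Section 3

**Proof of Theorem 3.1.** For the first terms in (a) and (b), take the class of all functions on $d$ points. Round $g_1$ to its more likely label at each point. The class contains the Bayes classifier, so rounding at most doubles the excess loss, and (F1) applies. It suffices to prove the other terms for a second class, since we may use whichever class gives the larger bound.

*The class.* Put $M=64k$. Identify a word in $[M]^\ell$ with its graph, a subset of $[\ell]\times[M]$. We claim that, for some $\ell=\Theta(\log k)$, there is a set $\mathcal C$ of at most $M^2$ words with two properties. It has VC dimension at most $6$, and it meets every box $A_1\times\dots\times A_\ell$ with all $|A_j|\ge M/4$.

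If $M$ is below a sufficiently large constant, take $\ell=1$ and $\mathcal C=[M]$. Otherwise, take $\ell=\lfloor\frac14\log_2M\rfloor$ and draw $M^2$ independent uniform words. Each box has probability at least $4^{-\ell}\ge M^{-1/2}$. Thus some box is missed with probability at most $2^{M\ell}e^{-M^{3/2}}$. Some two words agree in six positions with probability at most $M^4\ell^6M^{-6}$. Both bounds tend to zero, so some choice avoids both events. Shattering seven points would require two distinct words with six points in common. This proves the claim.

Let $\mathcal H$ consist of all concatenations of $\lfloor d/6\rfloor$ words of $\mathcal C$. View these as subsets of the grid $[m]\times[M]$, where $m=\ell\lfloor d/6\rfloor=\Theta(d\log k)$. Then $\mathcal H$ has VC dimension at most $d$ and the same box property, and $\log|\mathcal H|=O(d\log k)$. Add to the domain one *tag* for each $h\in\mathcal H$. All hypotheses label all tags $0$.

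*The distributions.* Split each row into $M/2$ pairs. Independently for each pair, give a uniformly chosen member the sign $\sigma_x=+1$ and the other the sign $-1$. The box property lets us greedily choose $M/4=16k$ disjoint hypotheses consisting only of points of sign $+1$. Indeed, before each choice, every row has at least $M/4$ unused such points. Call these hypotheses *planted*.

Fix $\eta\in(0,1/8]$, $\Delta\in(0,1]$ and $\nu\in[0,1/4]$, and define $\mathcal D_\sigma$ as follows.

- With probability $1-\nu$, draw $x$ uniformly from the grid, and set $y=1$ with probability $\eta(1+\Delta\sigma_x)$.
- With probability $\nu$, draw the tag of a uniformly chosen planted hypothesis, with label $0$.

Write $\mathbb E_x$ for the average over the grid, and put $u=k/M=1/64$.

*Accuracy limits acceptance.* A randomized hypothesis with acceptance probabilities $p$ satisfies
$$
L(p)\ge(1-\nu)\Big(\eta+\big(1-2\eta(1+\Delta)\big)\mathbb E_xp(x)\Big),
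$$
with equality for planted hypotheses. Every $h\in\mathcal H$ has $\mathbb E_xh(x)=1/M$, so planted hypotheses are optimal in $\mathcal H$. The coefficient of $\mathbb E_xp(x)$ is at least $3/8$. Hence $L(p)\le L^*+\epsilon$ implies $\mathbb E_xp(x)\le1/M+3\epsilon$.

Consider an $(\epsilon,\delta)$-accurate learner with a sample $S$ of size $n$. Let $U(x)$ be the probability over the ticket that some agent accepts $x$. Averaging also over $\sigma$, the sample and the learner, a union bound gives
$$
\mathbb E\,\mathbb E_xU(x)\le u+r, \tag{2}
$$
where $r=3k\epsilon+\delta$. For a proper learner, (2) holds with $r=0$.

*The sample limits correlation.* Let $\mathcal D_0$ be defined as above, but with $\Delta=0$ and with the tag uniform over all of $\mathcal H$. Bounding the Bernoulli KL divergence by the $\chi^2$ divergence,
$$
I(\sigma;S)\le n\max_\sigma\mathrm{KL}(\mathcal D_\sigma\|\mathcal D_0)\le n\big(2\eta\Delta^2+\nu\log|\mathcal H|\big).
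$$
The $mM/2$ pair signs are independent, so their individual mutual informations with $S$ sum to at most $I(\sigma;S)$. The inequalities of Pinsker and Jensen give
$$
\mathbb E\,\mathbb E_x[\sigma_xU(x)]\le\mathbb E_x\,\mathbb E\big|\mathbb E[\sigma_x\mid S]\big|\le\sqrt{\frac{4I(\sigma;S)}{mM}} .
$$
This is at most $u/8$ whenever
$$
n\le\frac{c\,dk\log k}{\eta\Delta^2+\nu\log|\mathcal H|}. \tag{3}
$$
Now count only the positive examples that every agent rejects. If (3) holds and $r\le u\Delta/8$, then $\mathbb E_x\sigma_x=0$ and (2) yield
$$
\mathbb EJ\ge(1-\nu)\eta\,\mathbb E\,\mathbb E_x\big[(1+\Delta\sigma_x)(1-U(x))\big]\ge(1-\nu)\eta\,(1-u-u\Delta/4). \tag{4}
$$

*Parts (a) and (b).* Put $a=k\epsilon+\gamma$ in (a) and $a=\gamma$ in (b). Choose
$$
\nu=0,\qquad\Delta=2^{11}a,\qquad\eta=\frac{\gamma}{8a}.
$$
Then $r\le4a=u\Delta/8$ and $\eta u\Delta=4\gamma$. Any $k$ distinct planted hypotheses are disjoint, so they never all accept a point. Consequently,
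$$
\mathrm{OPT}_k(\epsilon/2)\le\eta(1-u-u\Delta).
$$
Under (3), inequality (4) shows that the learner exceeds this by at least $3\gamma$ for some $\sigma$. A competitive learner must therefore violate (3). Since $\eta\Delta^2=O(\gamma a)$, it has $n=\Omega(dk\log k/(\gamma a))$, as claimed in both parts.

*Part (c).* Keep $\Delta$ and $\eta$ as in (a). Now $\Delta=1$, $\eta=1/(8(k+1))$ and $\eta u=4\epsilon$. Choose $n_1=\lceil Cd/\epsilon^2\rceil$ so that the expected deviation in (F1) is at most $\epsilon/256$. Put $\nu=4/n_1$.

The base learner $A$ takes $n_1$ examples. It returns the hypothesis named by the first tag in its sample, provided that a tag occurs and that hypothesis has empirical loss within $\epsilon/4$ of the minimum. Otherwise it returns an ERM. On every distribution, its expected excess loss is at most $\epsilon/4+\epsilon/128\le\epsilon/2$.

Under $\mathcal D_\sigma$, no tag occurs with probability at most $e^{-4}$. The uniform deviation exceeds $\epsilon/8$ with probability at most $1/32$. Planted hypotheses are optimal, so $A$ follows its first tag with probability at least $0.95$. Two independent runs have the same first tag with probability at most $1/(16k)$. The expected number of distinct planted hypotheses in $k$ runs is therefore at least
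$$
0.95k-\frac{\binom k2}{16k}\ge0.91k.
$$
Each of these accepts positive examples of mass $2(1-\nu)\eta/M$. Joint rejections thus contribute at most $(1-\nu)\eta(1-1.82u)$ to the expected monoculture error.

One run accepts any fixed grid point with probability at most $0.05+1/(16k)\le0.1$. It accepts a uniform grid point with probability $1/M$. Since $k\ge4$, joint acceptances contribute at most
$$
(1-\nu)10^{-3}/M\le0.01(1-\nu)\eta u.
$$
The independent runs therefore have expected monoculture error at most $(1-\nu)\eta(1-1.8u)$.

Under (3), inequality (4) exceeds this by at least $\frac34\cdot0.55\cdot4\epsilon>\epsilon$, so (3) must fail. Here $k=\Theta(1/\epsilon)$, $\eta\Delta^2=O(\epsilon)$, and $\nu\log|\mathcal H|=O(\epsilon^2\log k)=O(\epsilon)$. Hence $n=\Omega(d\log k/\epsilon^2)$. ∎

### A.2 Omitted Proofs from Section 4

**Proof of Lemma 4.1.** The claims about private coins and $\mathrm{IND}$ follow from independence.

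In the lottery, the $k$ numbers $(\xi+i/k)\bmod1$ are equally spaced, and each is uniform on $[0,1)$. Their minimum is uniform on $[0,1/k)$, and their maximum is uniform on $[1-1/k,1)$. So all agents predict $0$ with probability $(1-kp(x))_+$, and all predict $1$ with probability $(1-k(1-p(x)))_+$.

Finally, take a proper ensemble $\mathbf h$ whose members have loss at most $L^*+\beta$. The mixture $p(x)=\frac1k\sum_i\Pr_\xi[h_i(x,\xi)=1]$ obeys the same loss bound. By a union bound, some member is correct at $z$ with probability at most $ks_p(z)$. Thus $J(\mathbf h)\ge\mathbb E\,\psi_{\rm lot}(s_p(z))$. ∎

**Proof of Lemma 4.2.** Let $Q=\sum_i\chi_\theta(s_i,s_i')$, and assume $Q>0$. Put
$$
a_i=\frac{s_i'-s_i}{s_i+s_i'+\theta},\qquad A=\sum_ia_i^2 .
$$
For $f\in\mathbb R^N$, define $X_f=\sum_ia_i(2w_i-1)f_i$ and the seminorm $\|f\|^2=\sum_ia_i^2f_i^2$. We have $\mathbb E[(2w_i-1)v_i]=(s_i'-s_i)/2$ and $\mathbb Ev_i=(s_i+s_i')/2$. Therefore
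$$
\mathbb EX_v=Q/2,\qquad Q=2\,\mathbb E\|v\|^2+\theta A. \tag{5}
$$

Let $f$ be a random vector in a fixed finite set $W$, possibly dependent on $w$. Then
$$
\mathbb EX_f\le C\sqrt{\mathbb E\|f\|^2\,\log(2|W|)}. \tag{6}
$$
To see this, note that $X_g/\|g\|$ is $1$-subgaussian for each fixed $g$ with $\|g\|>0$, while $X_g=0$ if $\|g\|=0$. The maximum of $X_g^2/\|g\|^2$ over $g\in W$ with $\|g\|>0$ thus has expectation at most $C\log(2|W|)$. Cauchy–Schwarz gives (6).

For $j\ge0$, apply (F2) with the measure $\mu_i=a_i^2/A$ and radius $\theta4^{-j}$. This gives $V_j\subseteq V$ with $\log|V_j|\le Cd\log(2\cdot4^j/\theta)$. Let $v^j$ be a nearest point of $V_j$ to $v$. By (5),
$$
\|v-v^j\|^2\le\theta A\,4^{-j}\le Q\,4^{-j}.
$$
It follows that $\mathbb E\|v^0\|^2\le3Q$ and $\|v^j-v^{j-1}\|\le3\cdot2^{-j}\sqrt Q$. Since $V$ is finite, $X_{v^j}=X_v$ for all sufficiently large $j$. Apply (6) to $v^0$ and to each increment $v^j-v^{j-1}$, which takes at most $|V_j||V_{j-1}|$ values. Summing,
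$$
\frac Q2=\mathbb EX_v\le C\sqrt Q\sum_{j\ge0}2^{-j}\sqrt{d\log(2\cdot4^j/\theta)}\le C\sqrt{Q\,d\log(2/\theta)} .
$$
Divide by $\sqrt Q$ and square. ∎

**Proof of Lemma 4.3.** First let $\psi$ be either of the two losses, and put $e'=(\psi(s+\tau)-\psi(s'))_+$. We claim that
$$
e'(\tau+e'/k)\le4\chi_{1/k}(s,s'). \tag{7}
$$
Assume $e'>0$. Then $D=s'-s>\tau$, and $\kappa=-\psi'(s)$ lies in $(0,k]$. Also $\kappa s\le1$. For $\psi_{\rm lot}$ this holds because $s<1/k$. For $\psi_{\rm ind}$ it holds because $ks(1-s)^{k-1}$ is a binomial probability.

Convexity gives $e'\le\min\{1,\kappa(D-\tau)\}$, and in particular $D\ge\tau+e'/k$. Since $s+s'+1/k\le D+3/\kappa$,
$$
e'\le\min\{1,\kappa D\}\le\frac{4D}{D+3/\kappa}\le\frac{4\chi_{1/k}(s,s')}{D}.
$$
This proves (7).

Either $\pi(s)=s+\tau$, or $1/2\le\pi(s)\le s+\tau\le\pi(s)+2\tau$. On $[1/2,\infty)$, the function $\psi_{\rm lot}$ vanishes and $\psi_{\rm ind}$ is $1$-Lipschitz. Hence $e\le e'$ in case (a), and $e\le e'+2\tau$ in case (c). Both parts now follow from (7).

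For (b), put $f=ks$, $g=\min\{ks',2\}$ and $\alpha=k\tau$. Bernoulli's inequality gives $(1-s')^{k/2}\ge1-g/2\ge0$, so $\psi_{\rm ind}(s')\ge1-g+g^2/4$. If $e>0$, then $\psi_{\rm lot}(\pi(s))=1-f-\alpha$, and
$$
e\le(g-f)-(\alpha+g^2/4).
$$
In particular, $g>f$. Use $x-y\le x^2/(4y)$ for $y>0$, and then $g^2+\alpha\ge2g\sqrt\alpha$, to obtain
$$
e\le\frac{(g-f)^2}{4\alpha+g^2}\le\frac{(g-f)^2}{\sqrt\alpha\,(f+g+\sqrt\alpha)} .
$$
The last expression is increasing in $g$ for $g>f$. Replacing $g$ by $ks'$ gives $\sqrt{k/\tau}\,\chi_{\sqrt{\tau/k}}(s,s')$. ∎

### A.3 Implementation with an ERM Oracle

For $\lambda\in[0,k]$, put $\psi_*(\lambda)=\min_{s\in[0,1]}(\psi(s)+\lambda s)$. This function is concave and $1$-Lipschitz, and it has a closed form for both losses. The slopes of $\psi$ lie in $[-k,0]$, so convexity gives $\psi(s)=\max_{\lambda\in[0,k]}(\psi_*(\lambda)-\lambda s)$ on $[0,1]$. Hence $F_T(p)=\max_{\lambda\in K}\Phi(p,\lambda)$, where $K=[0,3/\tau]\times[0,k]^{|T|}$ and
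$$
\Phi(p,\lambda)=\lambda_0\big(L_{S_0}(p)-b\big)+\frac2{n+1}\sum_{z\in T}\big(\psi_*(\lambda_z)-\lambda_zs_p(z)\big).
$$
The function $\Phi$ is affine in $p$. It is concave and $O(1)$-Lipschitz in $\lambda$. For fixed $\lambda$, minimizing it over mixtures is one ERM problem with nonnegative weights on $S_0$ and $T$.

Run projected online gradient ascent on $\lambda$ for $R$ rounds, and answer each iterate $\lambda^r$ with a minimizer $h_r\in\mathcal H$. The average regret is at most $\zeta=C\operatorname{diam}(K)/\sqrt R$ (Zinkevich, 2003). For $p=\frac1R\sum_rh_r$,
$$
F_T(p)=\max_{\lambda\in K}\frac1R\sum_r\Phi(h_r,\lambda)\le\frac1R\sum_r\Phi(h_r,\lambda^r)+\zeta\le\inf_{p'}F_T(p')+\zeta .
$$
Thus $R=O((nk^2+\epsilon^{-2})/\gamma^2)$ oracle calls give $\zeta\le\gamma/8$, as step 2 requires. The algorithm solves $B=O(k^2/\gamma^2)$ such problems. ∎
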